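# THE APPROXIMATION THRESHOLD OF THE INTEGRATED NETWORK DESIGN AND BIN PACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated network design and bin packing problem asks for a feasible solution of a design problem whose elements fit into as few unit bins as possible. We show that whenever a minimum-weight feasible solution can be found in polynomial time, the integrated problem has an $h_\infty$-approximation algorithm, where $h_\infty=1.69103\ldots$ is the harmonic constant. Unless $P=NP$, no smaller constant holds for all such set systems, even asymptotically. We also determine the best general asymptotic ratio when the design problem can only be approximated and when the algorithm may use larger bins. Minimum $u$–$v$ cut already has threshold $h_\infty$, assuming $P\ne NP$ and either the Small-Set Expansion Hypothesis or a recently announced hardness theorem for sparsest cut. Finally, for design problems closed under copying elements and adding compulsory ones, we characterize when an asymptotic approximation scheme exists.

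**Mathematics Subject Classification.** 68W25, 68Q17, 90C27.

**Keywords.** Bin packing, network design, minimum cut, harmonic weights, hardness of approximation.

## 1. INTRODUCTION

Repairing or protecting a network involves two decisions. One chooses the components to work on, such as a path that reconnects two sites or a cut that isolates a contaminated area. One also has to ship the equipment for these components, or schedule the work on them. The decisions interact, because a design with little equipment in total may pack badly.

Nurre and Sharkey [15] formulated the scheduling version as the integrated network design and scheduling (INDS) problem. For a constant number of machines, Saito and Shioura [19] gave approximation schemes for paths, spanning trees, unit-capacity flows and matchings. Guan *et al.* [10] combined scheduling with the choice of a path, and Wang *et al.* [22] combined it with covering problems. Chen *et al.* [3] studied the related task of minimizing a symmetric norm of the selected lengths.

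We use the usual terminology. An algorithm has *absolute ratio* $r$ if it uses at most $r\cdot\mathrm{OPT}$ bins, and *asymptotic ratio* $r$ if it uses at most $r\cdot\mathrm{OPT}+o(\mathrm{OPT})$ bins. An *asymptotic polynomial time approximation scheme* (APTAS) provides, for each fixed $\epsilon>0$, a polynomial time algorithm that uses at most $(1+\epsilon)\mathrm{OPT}+O_\epsilon(1)$ bins.

Li and Sun [13] proposed the integrated network design and bin packing (INDBP) problem. For paths of bounded length, they obtained absolute ratio $\frac32$ and an APTAS. Earlier, Epstein *et al.* [7] had obtained ratio $2+\epsilon$ for vertex covers. In both cases the asymptotic ratio is essentially that of the design problem alone. Since bin packing itself has an APTAS [8], one might expect that integrating the two stages never costs anything asymptotically.

We show that it can cost a factor of exactly
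$$h_\infty=1+\tfrac12+\tfrac16+\tfrac1{42}+\cdots=1.69103\ldots.$$
More generally, suppose that the algorithm may use bins of capacity $b\ge1$ while the optimum uses unit bins. The factor is then an explicit number $\rho(b)$, with $\rho(1)=h_\infty$. This is also the optimal ratio for online bin packing with boundedly many open bins [4, 11], although our problem is offline. Our results are as follows.

1. If the minimum-weight design problem has an $\alpha$-approximation algorithm, then a solution with fewer than $\alpha\rho(b)\mathrm{OPT}+2$ bins can be found in polynomial time. For $\alpha=b=1$, we obtain absolute ratio $h_\infty$ (Theorems 3.2 and 3.3).
2. Unless $P=NP$, the factor $\alpha\rho(b)$ in this statement is optimal for all rational $\alpha,b\ge1$ (Theorem 4.3). The hard set systems are built from error-correcting codes.
3. For $u$–$v$ cuts, the optimal asymptotic ratio is $\rho(b)$, and the optimal absolute ratio for unit bins is $h_\infty$ (Theorem 4.5). Besides $P\neq NP$, this needs either the Small-Set Expansion Hypothesis or a theorem on sparsest cut from the preprints [2, 16].
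4. Under the same assumptions as in items 2 and 3, respectively, and for $\alpha=1$, the threshold is $2$ for INDS with the number of machines in the input. The asymptotic threshold is $d\,h_\infty$ for $d$-dimensional vector packing (Corollary 4.6).
5. For design problems closed under copying elements and adding compulsory ones, an APTAS exists if and only if any fixed number of linear budgets can be met within a factor $1+\epsilon$ (Theorem 5.1).

Several ingredients come from earlier work. Harmonic weights are classical [11], and Sharma [20] used them to choose among alternative items. Lemma 2.1 is due to Csirik and Woeginger [4], and Lemma 3.1 essentially to Bar-Noy *et al.* [1]; we include short proofs. Hiding a witness in a list-decodable code is an idea of Dobzinski and Vondrák [5], and our decoder uses the interpolation method of Sudan [21]. Papadimitriou and Yannakakis [17] ruled out a fully polynomial scheme for $u$–$v$ cuts with two objectives, and Chen *et al.* [3] gave integrality gaps for cuts under norms. The sufficiency part of item 5 adapts the argument of [13].

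Section 2 fixes the notation. Section 3 contains the algorithms and Section 4 the matching lower bounds. Section 5 treats approximation schemes, and Section 6 concludes.

## 2. PRELIMINARIES

A *design problem* is a class $\mathcal C$ of pairs $(E,\mathcal F)$, where $E$ is a finite set and $\mathcal F$ is a non-empty family of *feasible* subsets of $E$. The set $E$ is listed in the input. The family $\mathcal F$ is described implicitly, for example by a graph and a performance bound. We write $[n]=\{1,\dots,n\}$ and $w(S)=\sum_{e\in S}w(e)$. All input numbers and the constants $\alpha,b\ge1$ are rational.

An instance of the INDBP problem for $\mathcal C$ consists of $(E,\mathcal F)\in\mathcal C$ and a length function $l:E\to(0,1]$. Let $\mathrm{OPT}(S)$ be the minimum number of unit bins that hold $S$, and let
$$\mathrm{OPT}=\min_{S\in\mathcal F}\mathrm{OPT}(S).$$
We denote an optimal feasible set by $S^*$. The value $\mathrm{OPT}$ always refers to unit bins.

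We call $\mathcal C$ *$\alpha$-tractable* if a polynomial time algorithm, given nonnegative weights on $E$, finds a feasible set of weight at most $\alpha$ times the minimum. *Tractable* means $1$-tractable. An example is the *cut problem*. Here $E$ is the edge set of an undirected multigraph with two specified vertices $u,v$. The feasible sets are the sets $\partial Z$ of edges leaving a vertex set $Z$ with $u\in Z$ and $v\notin Z$.

*Bundling* replaces each element by one or more copies, and each feasible set by the set of all copies of its elements. It preserves $\alpha$-tractability, since we may give an element the total weight of its copies. For cuts, bundling just adds parallel edges.

For $x\in(0,1]$, define the *harmonic weight*
$$w_b(x)=\frac1{\lfloor b/x\rfloor},$$
and write $w_b(e)=w_b(l(e))$. Let $\rho(b)$ be the supremum of $\sum_iw_b(x_i)$ over all finite lists of positive rationals with $\sum_ix_i\le1$. Summing over the bins of an optimal packing gives
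$$w_b(S^*)\le\rho(b)\,\mathrm{OPT}.\tag{1}$$
For every positive integer $t$, we also have
$$x\le w_1(x)\le\left(1+\tfrac1t\right)x\qquad\text{if }x\le \tfrac1t.\tag{2}$$

**Lemma 2.1** ([4]). *Let $c_1=1/b$, $t_i=\lfloor1/c_i\rfloor+1$ and $c_{i+1}=c_i-1/t_i$. Then $\rho(b)=\sum_{i\ge1}1/(t_i-1)$.*

*Proof.* For rational $c\in(0,1]$, let $V(c)$ be the supremum of the $w_1$-weight of a list with sum at most $c$. Then $\rho(b)=V(1/b)$, and $c\le V(c)\le2c$ by (2).

Put $t=\lfloor1/c\rfloor+1$, so that $1/t<c\le1/(t-1)$. An entry larger than $1/t$ has weight $1/(t-1)$. A list with no such entry has weight at most
$$c+\frac ct\le\frac1{t-1}+\left(c-\frac1t\right).$$
Hence $V(c)\le1/(t-1)+V(c-1/t)$. Since $c_{i+1}\le c_i/2$, iterating gives the upper bound. The lists $1/t_1+\eta,\dots,1/t_s+\eta$, with $s$ large and $\eta>0$ sufficiently small, give the lower bound. $\square$

For $b=1$, the numbers $t_i$ are $2,3,7,43,\dots$, so $\rho(1)=h_\infty>\frac53+\frac1{42}$. For every $b<2$, we have $t_1=2$ and therefore $\rho(b)>1$.

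## 3. AN $h_\infty$-APPROXIMATION ALGORITHM

In this section, we first show that one call to the design algorithm gives asymptotic ratio $\alpha\rho(b)$. We then remove the additive term for $\alpha=b=1$ by guessing a constant number of elements of $S^*$.

**Algorithm 1.**

**Input:** An instance $(E,\mathcal F,l)$ of an $\alpha$-tractable problem, and a capacity $b$.

**Output:** A feasible set packed into bins of capacity $b$.

**Step 1.** Find a feasible set $S$ whose weight $w_b(S)$ is at most $\alpha$ times the minimum.

**Step 2.** Pack the numbers $w_b(e)$, $e\in S$, into unit bins by First-Fit-Decreasing. Output $S$ with this assignment to bins.

The packing is valid because $l(e)\le b\,w_b(e)$.

As an example, let $b=1$ and consider the cut problem on three vertices $u,x,v$. Join $u$ to $x$ by six edges of each of the lengths $0.51$, $0.34$ and $0.15$. Join $x$ to $v$ by nine edges of length $0.51$. The first cut needs six bins and has weight $10$. The second needs nine bins and has weight $9$, so Algorithm 1 chooses it. The weights ignore that different lengths may complement each other. Section 4 shows that efficient algorithms cannot exploit this in general.

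**Lemma 3.1.** *For any set $S$, Step 2 uses fewer than $w_b(S)+2$ bins.*

*Proof.* Say that a bin has type $j$ if its first item is $1/j$. When a bin of type $j$ is opened, each earlier bin of type $j$ contains only items $1/j$ and has no room for another. Hence it is exactly full.

Suppose that $N\ge1$ bins are used and that the last has type $q$. Among the first $N-1$ bins, those that are not full have distinct types smaller than $q$. Each has free space less than $1/q$. Their total free space is thus less than $1$, and $w_b(S)>N-2$. $\square$

Together with (1), this proves the following theorem.

**Theorem 3.2.** *For every $\alpha$-tractable problem, Algorithm 1 runs in polynomial time and uses fewer than $\alpha\rho(b)\mathrm{OPT}+2$ bins of capacity $b$.*

The next algorithm removes the additive term.

**Algorithm 2.**

**Input:** An instance $(E,\mathcal F,l)$ of a tractable problem.

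**Output:** A feasible set packed into unit bins.

**Step 1.** Find a feasible set $S$ of minimum length. If $l(S)\le1$, output it in one bin, or in none if $S=\emptyset$, and stop.

**Step 2.** For each $T\subseteq E$ with $|T|\le8$, find a feasible set $S$ minimizing $w_1(S\setminus T)$. Pack $S\cap T$ optimally, and pack $S\setminus T$ into further bins as in Lemma 3.1.

**Step 3.** For each $T\subseteq E$ with $|T|\le774$, give weight $0$ to the elements of $T$. Give any other element $e$ weight $l(e)$ if $l(e)\le\frac1{10}$, and weight $|E|+1$ otherwise. Find a feasible set $S$ of minimum weight. Pack $S\cap T$ optimally, and add $S\setminus T$ by First-Fit.

**Step 4.** Output the best solution found.

**Theorem 3.3.** *For every tractable problem, Algorithm 2 runs in polynomial time and uses at most $h_\infty\mathrm{OPT}$ bins.*

*Proof.* The running time is polynomial because $|T|$ is bounded. Let $m=\mathrm{OPT}$. Step 1 is optimal if $m\le1$, so assume that $m\ge2$.

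Call a bin of the optimal packing *heavy* if it contains an element longer than $\frac12$ and another longer than $\frac13$. These two elements have total $w_1$-weight $\frac32$. By (2), a bin that is not heavy has weight at most $\max\{\frac32,\,1+\frac43\cdot\frac12\}=\frac53$. There are three cases.

**Case 1.** At least four bins are heavy.

Let $T$ consist of the pairs from four heavy bins. The set $S$ found for $T$ in Step 2 satisfies
$$w_1(S\setminus T)\le w_1(S^*\setminus T)\le h_\infty m-6.$$
Since $T$ fits into four bins, fewer than $4+(h_\infty m-6)+2=h_\infty m$ bins are used.

**Case 2.** At most three bins are heavy, and $m\ge87$.

Since $h_\infty-\frac53>\frac1{42}$, we have
$$w_1(S^*)\le h_\infty m-\frac{m-3}{42}\le h_\infty m-2.$$
Step 2 with $T=\emptyset$ therefore uses fewer than $h_\infty m$ bins.

**Case 3.** $2\le m\le86$.

Let $T$ consist of the elements of $S^*$ longer than $\frac1{10}$, so that $|T|\le9m\le774$. The set $S$ found for $T$ in Step 3 has weight at most $l(S^*\setminus T)\le|E|$. Hence all elements of $S\setminus T$ have length at most $\frac1{10}$, and $l(S)\le l(S^*)\le m$.

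If First-Fit opens no new bin, at most $m$ bins are used. Otherwise, every bin except the last is filled to more than $\frac9{10}$. The number of bins is then less than $\frac{10}9m+1<h_\infty m$. $\square$

## 4. MATCHING LOWER BOUNDS

In this section, we first reduce a gap problem on coloured elements to the INDBP problem. Next, we construct an $\alpha$-tractable problem for which this gap problem is NP-hard. Finally, we treat cuts.

### 4.1. From colours to bins

Fix an integer $k\ge2$ and a rational $\delta\in(0,\frac12)$. An input of $\mathrm{GAP}(\alpha,k,\delta)$ consists of $(E,\mathcal F)\in\mathcal C$, a colouring of $E$ with $k$ colours, and positive integers $B,N$ with $N\ge(1-\delta)\alpha kB$. The task is to distinguish two cases.

- **Yes:** some feasible set has at most $B$ elements of each colour.
- **No:** every feasible set has at least $N$ elements of some colour.

We call $\mathcal C$ *$\alpha$-hard* if there is no choice of $k$ and $\delta$ for which this can be done in polynomial time.

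**Lemma 4.1.** *Let $\mathcal C$ be $\alpha$-hard and closed under bundling. Then no polynomial time algorithm for its INDBP problem, using bins of capacity $b$, has asymptotic ratio less than $\alpha\rho(b)$.*

*Proof.* Otherwise, some polynomial time algorithm uses at most $r\cdot\mathrm{OPT}+K$ bins, for constants $K$ and $0<r<\alpha\rho(b)$. By Lemma 2.1 and its proof, there are lengths $x_1,\dots,x_s$, with $s\ge2$ and sum at most $1$, such that
$$q_i=\lfloor b/x_i\rfloor\quad\text{and}\quad R=\sum_{i=1}^s\frac1{q_i}$$
satisfy $\alpha R>r$. Choose $\delta$ with $(1-\delta)\alpha R>r$, and a positive integer $M$ with $M((1-\delta)\alpha R-r)>K$. Put $D=\prod_iq_i$ and $k=DR$.

Consider an input of $\mathrm{GAP}(\alpha,k,\delta)$. Assign $D/q_i$ of the colours to each index $i$. Replace each element whose colour is assigned to $i$ by $Mq_i$ copies of length $x_i$.

In the Yes case, some feasible set has at most $MDB$ copies belonging to each index. A unit bin holds one copy for every index, so $\mathrm{OPT}\le MDB$. The algorithm uses at most $rMDB+K$ bins.

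In the No case, every feasible set has at least $MNq_i$ copies of length $x_i$ for some $i$. A bin of capacity $b$ holds at most $q_i$ of them. The number of bins used is therefore at least
$$MN\ge(1-\delta)\alpha R\cdot MDB>rMDB+K.$$
Thus the algorithm distinguishes the two cases, a contradiction. $\square$

### 4.2. An $\alpha$-tractable problem that is $\alpha$-hard

We make all large sets of a single colour feasible. We add sets that use the colours evenly and encode the satisfying assignments of a formula. The difficulty is to keep weight minimization easy. We achieve this by ensuring that any weight function that favours an encoded set also reveals the assignment.

Let $\varphi$ be a 3-CNF formula with $n$ variables, let $k\ge2$, and let $\delta\in(0,\frac16)$ be rational. Put $\theta=\delta^2/(2\alpha k)$, and let $p>4n/\theta^4$ be a prime. Define
$$\Omega=\mathbb F_p^3,\qquad E=[k]\times\Omega,\qquad N=\lfloor(1-\delta)p^3\rfloor,$$
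$$H=\{0,1,\dots,\lceil p/(\alpha k)\rceil-1\}\subseteq\mathbb F_p.$$
The element $(j,\omega)$ has colour $j$. For a polynomial $f$ over $\mathbb F_p$, let
$$\Gamma_f=\{(x,a,c)\in\Omega\mid af(x)+c\in H\}.$$
There are two kinds of feasible sets.

- A *plain* set consists of any $N$ elements of one colour.
- An *encoded* set is $S_f=[k]\times\Gamma_f$, where $f=\sum_{i=1}^nz_iX^{i-1}$ and $z\in\{0,1\}^n$ satisfies $\varphi$.

Let $\mathcal C_\alpha$ consist of all these set systems, described by $(\varphi,k,\delta,p)$, and their bundlings.

**Lemma 4.2.** *The problem $\mathcal C_\alpha$ is $\alpha$-tractable.*

*Proof.* It suffices to consider a system without bundling. Let $w$ be the weight function. By sorting, find the minimum weight $W_j$ of a plain set of colour $j$, and let $W=\min_jW_j$. We may assume that $W>0$. We show how to list all encoded sets of weight less than $W/\alpha$. The lightest among the listed sets and the best plain set is then an $\alpha$-approximate solution.

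*Truncating the weights.* Let $\tau_j$ be the $N$-th smallest weight of colour $j$. Put
$$w'_j(\omega)=\min\{w(j,\omega),\tau_j\},\qquad T_j=\sum_{\omega\in\Omega}w'_j(\omega)=W_j+(p^3-N)\tau_j.$$
Since $\tau_j\ge W_j/N$ and $p^3-N\ge\delta p^3$, we have
$$T_j\ge\frac W{1-\delta}\qquad\text{and}\qquad T_j\ge\delta p^3\tau_j.\tag{3}$$
Hence the function
$$g(\omega)=\frac{\delta p^3}k\sum_{j=1}^k\frac{w'_j(\omega)}{T_j}$$
takes values in $[0,1]$ and has mean $\delta$. All means are taken under uniform distributions. The first inequality in (3) gives
$$w(S_f)\ge\frac{Wk}{(1-\delta)\delta}\,\mathbb E[g\mathbf 1_{\Gamma_f}].$$
Let $\gamma=|H|/p\ge1/(\alpha k)$. If $w(S_f)<W/\alpha$, it follows that
$$\mathbb E\bigl[g(\mathbf 1_{\Gamma_f}-\gamma)\bigr]<\frac{(1-\delta)\delta}{\alpha k}-\frac\delta{\alpha k}=-2\theta.\tag{4}$$

*Finding candidate values of $f$.* For $x,y\in\mathbb F_p$, define
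$$\chi_y(a,c)=\mathbf 1[ay+c\in H]-\gamma,\qquad \Delta(x,y)=\mathbb E_{a,c}\bigl[g(x,a,c)\chi_y(a,c)\bigr].$$
For $y\ne y'$, the map $(a,c)\mapsto(ay+c,\,ay'+c)$ is a bijection of $\mathbb F_p^2$. The functions $\chi_y$ are therefore pairwise orthogonal, and their norms are at most $1$. Bessel's inequality gives $\sum_y\Delta(x,y)^2\le1$ for every $x$. Thus the set
$$P=\{(x,y)\mid\Delta(x,y)\le-\theta\},$$
which we can compute, has at most $p/\theta^2$ points.

The left side of (4) equals $\mathbb E_x\Delta(x,f(x))$, and $\Delta\ge-1$. So (4) implies that $(x,f(x))\in P$ for more than $\theta p$ values of $x$.

*Recovering $f$.* Following [21], compute a nonzero polynomial $Q(X,Y)$ that vanishes on $P$, with
$$\deg_XQ\le\theta p/2,\qquad\deg_YQ\le2/\theta^3.$$
It exists because this homogeneous linear system has more than $p/\theta^2$ unknowns. If $f$ has degree less than $n$ and satisfies (4), then $Q(X,f(X))$ has more than $\theta p$ roots. Its degree is at most $\theta p/2+2n/\theta^3<\theta p$. Hence it is zero, and $Y-f(X)$ divides $Q$.

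We factor $Q$ deterministically in time polynomial in $p$ and its degrees [12]. We keep the factors $Y-f(X)$ for which $f$ encodes a satisfying assignment. Since $\deg_X Q,\deg_YQ\le p\le|E|$, the whole procedure takes polynomial time, uniformly over $\mathcal C_\alpha$. $\square$

**Theorem 4.3.** *Assume that $P\ne NP$, and let $\alpha,b\ge1$ be rational. For the $\alpha$-tractable problem $\mathcal C_\alpha$, the best asymptotic ratio achievable in polynomial time with bins of capacity $b$ is exactly $\alpha\rho(b)$. For $\alpha=b=1$, the best absolute ratio is exactly $h_\infty$.*

*Proof.* The upper bounds follow from Lemma 4.2 and Section 3.

For the lower bound, fix $k$ and $\delta$. Given $\varphi$, we can find a suitable prime $p=O(n)$ and construct the set system in polynomial time. Each encoded set has $B=|H|p^2$ elements of each colour. Since $p\ge\alpha k/\delta$, we have $\alpha kB\le(1+\delta)p^3$, and so
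$$N\ge(1-2\delta)p^3\ge(1-3\delta)\alpha kB.$$
If $\varphi$ is satisfiable, an encoded set exists. Otherwise, all feasible sets are plain. Thus $\mathrm{GAP}(\alpha,k,3\delta)$ is NP-hard. Since $k$ and $\delta$ were arbitrary, $\mathcal C_\alpha$ is $\alpha$-hard, and Lemma 4.1 applies. $\square$

### 4.3. The cut problem

We now obtain the same threshold for a classical network problem. For a graph with nonnegative capacities $c$, let $c(\partial U)$ be the total capacity of the edges leaving $U$. Either of the following statements suffices.

**(A)** For every $C>1$, there is $\beta>0$ for which the following cases are NP-hard to distinguish, where $\mu(U)=|U|/|V|$.

- **Yes:** some $U\subseteq V$ satisfies $\beta\le\mu(U)\le\frac12$ and $c(\partial U)\le\mu(U)$.
- **No:** every $U\subseteq V$ satisfies $c(\partial U)\ge C\mu(U)(1-\mu(U))$.

**(B)** The Small-Set Expansion Hypothesis holds, as stated in [18].

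Up to scaling, (A) is the hardness of uniform sparsest cut announced by OpenAI [16, Theorem 1.1 and Sections 8.2–8.4]. The balance of the cut in the Yes case is made explicit by Bonnet [2, Lemma 3]. Both papers are recent preprints, so we keep (A) as an explicit assumption.

**Lemma 4.4.** *Assume $P\ne NP$ and either (A) or (B). Fix $k\ge2$ and a rational $\delta\in(0,\frac12)$. No polynomial time algorithm distinguishes the following cases for a graph with capacities and a probability measure $\mu$ on its vertex set $X$.*

- ***Yes:** $X$ has a partition into $k$ parts, each of measure at most $(1+\delta)/k$, such that the edges between different parts have total capacity at most $\delta$.*
- ***No:** for every $Z\subseteq X$ with $\delta\le\mu(Z)\le1-\delta$, the cut $\partial Z$ has capacity at least $1$.*

*Proof.* **Case 1.** Statement (A) holds.

Put $T=\lceil\ln(k/\delta)\rceil$, $\lambda=\delta/(T+1)$ and $C=2/(\lambda\delta)$. Take $\beta$ and an $n$-vertex graph on $V$ from (A). For each positive integer $t\le\lceil T/\beta\rceil$, form a graph on $X=V^t$ with the uniform measure. Join two tuples if they differ in exactly one coordinate and their entries there form an edge $e$. Give this new edge capacity $\lambda c(e)/n^{t-1}$. These graphs have polynomial size.

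In the Yes case of (A), take $t=\lceil T/\mu(U)\rceil$. Divide $V^t$ into cells according to which coordinates lie in $U$. Each cell has measure at most $(1-\mu(U))^t\le\delta/k$. The edges between cells have total capacity
$$\lambda t\,c(\partial U)\le\lambda(T+1)=\delta.$$
Assigning the cells one at a time to the currently lightest of $k$ parts gives the required partition.

In the No case of (A), consider any $t$ and any $Z\subseteq V^t$. The Efron–Stein inequality [6] states that $\operatorname{Var}F\le\sum_i\mathbb E[\operatorname{Var}_iF]$ for a function $F$ of independent variables. Here $\operatorname{Var}_i$ is the variance in the $i$-th variable with the others fixed. Apply it to $F=\mathbf 1_Z$, and apply the No condition to each copy of $V$ obtained by fixing $t-1$ coordinates. This shows that $\partial Z$ has capacity at least $\lambda C\mu(Z)(1-\mu(Z))$. That is at least $1$ when $\delta\le\mu(Z)\le1-\delta$.

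Running a distinguishing algorithm for every $t$, and accepting if any run accepts, would therefore solve the problem in (A).

**Case 2.** Statement (B) holds.

We use [18, Theorem 3.5] with $q=k$ and $\gamma=\epsilon$, for a small constant $\epsilon>0$. Normalize the capacities so that the weighted degrees form a probability measure $\mu$. That theorem gives the NP-hardness of distinguishing two cases. In the first, there are $k$ disjoint sets of measure $1/k$, each with boundary capacity at most $(\epsilon+o(\epsilon))/k$. In the second, every $Z$ satisfies
$$c(\partial Z)\ge\Pr[G\ge z,\ G'<z]-\epsilon.$$
Here $G,G'$ are standard Gaussian variables with correlation $1-\epsilon/2$, and $\Pr[G\ge z]=\mu(Z)$.

For $\delta\le\mu(Z)\le1-\delta$, the displayed probability is $\Omega_\delta(\sqrt\epsilon)$. Indeed, $G\in[z,z+\sqrt\epsilon]$ has probability $\Omega_\delta(\sqrt\epsilon)$, and given this event, $G'<z$ has probability bounded away from zero. Multiplying all capacities by $\delta/(2\epsilon)$ proves the claim for sufficiently small $\epsilon$. $\square$

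**Theorem 4.5.** *Assume $P\ne NP$ and either (A) or (B). For the cut problem, the best asymptotic ratio achievable in polynomial time with bins of capacity $b$ is exactly $\rho(b)$. For unit bins, the best absolute ratio is exactly $h_\infty$.*

*Proof.* By Section 3 and Lemma 4.1, it suffices to prove that the cut problem is $1$-hard.

Take an input of Lemma 4.4 with $n=|X|$. Lowering all capacities above $1$ to $1$ preserves both cases. Put $\Lambda=\lceil n^2/\delta\rceil$. Our network has vertices $u$, $v$ and $(x,j)$ for $x\in X$ and $j\in[k-1]$. We write $(x,0)=u$ and $(x,k)=v$. There are two kinds of edges.

- For $j\in[k]$ and $x\in X$, join $(x,j-1)$ to $(x,j)$ by $\lceil\Lambda\mu(x)\rceil$ edges of colour $j$.
- For $j\in[k-1]$ and each edge $xy$, join $(x,j)$ to $(y,j)$ by $\lceil\Lambda c(xy)\rceil$ edges of colour $j$.

In the Yes case, let $X_1,\dots,X_k$ be the partition. For $x\in X_i$, put $(x,j)$ on the side of $u$ exactly when $j<i$. A cut edge of colour $j$ comes either from a vertex of $X_j$ or from an edge between different parts. Their number is at most
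$$\frac{(1+\delta)\Lambda}k+\delta\Lambda+n^2\le\left(\frac1k+3\delta\right)\Lambda.$$

In the No case, consider any $u$–$v$ cut. Let $Z_j$ be the set of $x$ such that $(x,j)$ is on the side of $u$. Then $Z_0=X$ and $Z_k=\emptyset$. If some $Z_j$ has measure in $[\delta,1-\delta]$, at least $\Lambda$ edges of the second kind with colour $j$ are cut. Otherwise, $\mu(Z_{j-1})>1-\delta$ and $\mu(Z_j)<\delta$ for some $j$. Then at least $(1-2\delta)\Lambda$ edges of the first kind with colour $j$ are cut.

We may thus take $B=\lfloor(1/k+3\delta)\Lambda\rfloor$ and $N=\lceil(1-2\delta)\Lambda\rceil$. They satisfy
$$\frac N{kB}\ge\frac{1-2\delta}{1+3k\delta}.$$
For each fixed $k$, the right side tends to $1$ as $\delta\to0$. Hence the cut problem is $1$-hard. $\square$

### 4.4. Scheduling and vector packing

In the INDS problem, the selected elements are scheduled on $m$ identical machines, where $m$ is part of the input, and the makespan is minimized. In the $d$-dimensional vector version of INDBP, lengths are nonzero vectors in $[0,1]^d$, and each bin has capacity $1$ in every coordinate.

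**Corollary 4.6.** *For every tractable problem, ratio $2$ for INDS and asymptotic ratio $d\,h_\infty$ for vector INDBP in fixed dimension $d$ are achievable in polynomial time. Both ratios are optimal for $\mathcal C_1$ if $P\ne NP$, and for cuts under the assumptions of Theorem 4.5.*

*Proof.* The upper bound for INDS is the standard list scheduling bound. Guess the greatest length in an optimal solution, and exclude longer elements by giving them large weights. Find a feasible set of minimum total length and apply list scheduling. The makespan is at most the average load plus the greatest length. Each of these is at most the optimal makespan.

Conversely, suppose that INDS has a $b$-approximation algorithm with rational $b<2$. Run it for $m=1,\dots,|E|$, and keep the first schedule of makespan at most $b$. For $\mathrm{OPT}\ge1$, this is a packing into at most $\mathrm{OPT}$ bins of capacity $b$. Since $\rho(b)>1$, this contradicts Theorem 4.3 or Theorem 4.5.

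For vectors, run Algorithm 1 with the lengths $\|l(e)\|_\infty$. Group the elements of an optimal bin by a coordinate in which their maximum is attained. Each group has harmonic weight at most $h_\infty$, so fewer than $d\,h_\infty\mathrm{OPT}+2$ bins are used.

For the lower bound, the proof of Lemma 4.1 uses only two properties of its list: the entries fit together into one bin, and a bin holds at most $q_i$ copies of entry $i$. Placing a copy of the one-dimensional list on each coordinate axis preserves both properties and multiplies $R$ by $d$. $\square$

## 5. THE EXISTENCE OF AN APTAS

In this section, we identify the property that separates paths from cuts. We first obtain an APTAS from an algorithm for linear budgets. We then show that bin packing can simulate any fixed number of budgets.

A *budget scheme* for $\mathcal C$ provides a polynomial time algorithm for each fixed $k$ and $\epsilon>0$. It receives nonnegative costs $c_1,\dots,c_k$ and budgets $B_1,\dots,B_k$, and returns a feasible set or reports failure. If some feasible set meets all budgets, it must return a set $S$ with $c_j(S)\le(1+\epsilon)B_j$ for every $j$. This is essentially the problem of approximating Pareto sets [17].

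Let $\mathcal C^+$ be obtained from $\mathcal C$ by allowing bundling and the addition of *compulsory* elements, which belong to every feasible set. These operations give nothing new for cuts. For paths, they amount to subdividing arcs and appending a path at $v$.

**Theorem 5.1.** *The INDBP problem for $\mathcal C^+$ admits an APTAS if and only if $\mathcal C$ has a budget scheme.*

*Proof.* *Sufficiency.* A budget scheme extends to $\mathcal C^+$: sum the costs over each bundle, and subtract the compulsory costs from the budgets.

Let $\epsilon\le\frac12$ with $1/\epsilon$ an integer, and let $m=\mathrm{OPT}$. Call an element *long* if its length exceeds $\epsilon$. The set $S^*$ has $n^*\le m/\epsilon$ long elements. Put $g=\lceil\epsilon^2n^*\rceil$.

Sort all long elements of $E$ by non-increasing length. Split this list into intervals $L_1,\dots,L_\tau$, with $\tau\le1/\epsilon^2$, so that the last contains at most $g$ elements of $S^*$ and each other contains exactly $g$. We try all $|E|^{O(1/\epsilon^2)}$ possibilities for $m$, $g$ and the intervals. For the correct choice, the budget scheme with accuracy $\epsilon^2$ returns a set $S$ with
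$$l(S)\le(1+\epsilon^2)m,\qquad|S\cap L_t|\le(1+\epsilon^2)g\quad\text{for }t\in[\tau].$$

For $t\ge2$, up to $g$ elements of $S\cap L_t$ fit into the places of $S^*\cap L_{t-1}$ in the optimal packing. At most $g+\tau\epsilon^2g\le2\epsilon m+2$ long elements remain, and each receives its own bin. Add the other elements by First-Fit. If this opens a bin, the total number of bins is at most $l(S)/(1-\epsilon)+1\le(1+3\epsilon)m+1$. In either case,
$$\mathrm{OPT}(S)\le(1+3\epsilon)m+2.$$
Packing every returned set by the scheme of [8], and keeping the best solution, gives an APTAS.

*Necessity.* Fix $k$ and $\epsilon\le\frac1{10}$ with $1/\epsilon$ an integer. We may assume that all budgets are $1$ and all costs are at most $2$. To arrange this, scale each positive budget to $1$ and truncate the costs at $2$. For a zero budget, replace the positive costs by $2$ and the budget by $1$. A set whose new costs are all below $2$ contains no element whose cost was truncated or replaced.

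Put $Q=1+1/\epsilon$ and $\sigma=\sum_{j=1}^kQ^j$. Let $K$ be the additive constant of the APTAS at accuracy $\epsilon/\sigma$. Define
$$\Lambda=\lceil\max\{|E|,K\}/\epsilon\rceil,\qquad B=\Lambda+|E|,\qquad a_j(e)=\lfloor\Lambda c_j(e)\rfloor+1.$$
Fix lengths $\frac12>s_1>\dots>s_k>\frac13$. Replace each element $e$ by a bundle with $Q^ja_j(e)$ copies of length $s_j$ for every $j$. For every $j$, add $Q^jB$ compulsory elements of length $1-s_j$. This instance has polynomial size.

Suppose that some feasible set meets all budgets. Its $a_j$-cost is at most $B$, so each of its copies of length $s_j$ can share a bin with a compulsory element of length $1-s_j$. The compulsory elements need separate bins, and hence $\mathrm{OPT}=\sigma B$. The APTAS returns a set $S$ packed into $\sigma B+z$ bins, where $z\le\epsilon B+K\le2\epsilon B$.

Consider the copies of length $s_j$ in this packing. A bin with a compulsory element of length $1-s_i$ holds none of them if $i>j$, and at most one if $i\le j$. Each of the other $z$ bins holds at most two. Therefore,
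$$Q^ja_j(S)\le B\sum_{i=1}^jQ^i+2z\le(1+5\epsilon)Q^jB.$$
It follows that $c_j(S)\le a_j(S)/\Lambda\le(1+5\epsilon)(1+\epsilon)<2$ for every $j$. Since $\epsilon$ can be arbitrarily small, we obtain a budget scheme. $\square$

**Corollary 5.2.** *The INDBP problem admits an APTAS for $u$–$v$ paths and for spanning trees, even under an exact upper bound on a nonnegative weight that is unrelated to the lengths. It admits a randomized APTAS for perfect matchings.*

*Proof.* For paths, delete the arcs that exceed a budget. For each positive $B_j$, round $c_j$ down to multiples of $\epsilon B_j/|E|$. A shortest path computation over the polynomially many pairs of a vertex and a rounded cost vector within the budgets then gives a budget scheme.

For spanning trees, Grandoni *et al.* [9] find a tree that meets a fixed number of budgets within a factor $1+\epsilon$ and weighs no more than the lightest tree meeting them exactly. For perfect matchings, a randomized budget scheme follows from [14, 17]. In each case, the sufficiency proof above applies. $\square$

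## 6. CONCLUSION

Adding a packing stage to a design problem increases the asymptotic approximation ratio by a factor of at most $h_\infty$, and this factor is best possible in general unless $P=NP$. Under either of two further assumptions on graph partitioning, the worst case already occurs for minimum $u$–$v$ cut. Paths and spanning trees avoid the loss because they have budget schemes.

Two questions remain. The first is to determine the threshold for vertex covers in bipartite graphs, which is at most $h_\infty$ by Theorem 3.3. The second is to find the best general asymptotic ratio for design problems in which $j$ budgets can be met approximately. By our results, it is $h_\infty$ for $j=1$ unless $P=NP$, and it tends to $1$ as $j$ grows. We do not know its value for $j=2$.

## REFERENCES

[1] A. Bar-Noy, R.E. Ladner and T. Tamir, Windows scheduling as a restricted version of bin packing. *ACM Trans. Algorithms* **3** (2007), Article 28.

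[2] É. Bonnet, Constant-factor hardness of treewidth and related parameters. Preprint, arXiv:2612.04558 (2026).

[3] K. Chen, J. Li, Y. Rabani and Y. Zhang, New results on a general class of minimum norm optimization problems. arXiv:2504.13489 (2025).

[4] J. Csirik and G.J. Woeginger, Resource augmentation for online bounded space bin packing. *J. Algorithms* **44** (2002) 308–320.

[5] S. Dobzinski and J. Vondrák, From query complexity to computational complexity, in Proceedings of STOC (2012) 1107–1116.

[6] B. Efron and C. Stein, The jackknife estimate of variance. *Ann. Stat.* **9** (1981) 586–596.

[7] L. Epstein, A. Levin and G.J. Woeginger, Vertex cover meets scheduling. *Algorithmica* **74** (2016) 1148–1173.

[8] W. Fernandez de la Vega and G.S. Lueker, Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica* **1** (1981) 349–355.

[9] F. Grandoni, R. Ravi, M. Singh and R. Zenklusen, New approaches to multi-objective optimization. *Math. Program.* **146** (2014) 525–554.

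[10] L. Guan, J. Li, W. Li and J. Lichen, Improved approximation algorithms for the combination problem of parallel machine scheduling and path. *J. Comb. Optim.* **38** (2019) 689–697.

[11] C.C. Lee and D.T. Lee, A simple on-line bin-packing algorithm. *J. ACM* **32** (1985) 562–572.

[12] A.K. Lenstra, Factoring multivariate polynomials over finite fields. *J. Comput. Syst. Sci.* **30** (1985) 235–248.

[13] W. Li and R. Sun, Approximation algorithms for the integrated path and bin packing problem. *RAIRO-Oper. Res.* **59** (2025) 325–333.

[14] K. Mulmuley, U.V. Vazirani and V.V. Vazirani, Matching is as easy as matrix inversion. *Combinatorica* **7** (1987) 105–113.

[15] S.G. Nurre and T.C. Sharkey, Integrated network design and scheduling problems with parallel identical machines: complexity results and dispatching rules. *Networks* **63** (2014) 306–326.

[16] OpenAI, Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math (September 2026).

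[17] C.H. Papadimitriou and M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, in Proceedings of FOCS (2000) 86–92.

[18] P. Raghavendra, D. Steurer and M. Tulsiani, Reductions between expansion problems, in Proceedings of CCC (2012) 64–73. Full version: arXiv:1011.2586.

[19] Y. Saito and A. Shioura, Polynomial-time approximation schemes for a class of integrated network design and scheduling problems with parallel identical machines, in Proceedings of ISCO (2022) 324–335.

[20] E. Sharma, Harmonic algorithms for packing $d$-dimensional cuboids into bins. arXiv:2011.10963 (2020).

[21] M. Sudan, Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity* **13** (1997) 180–193.

[22] Z. Wang, W. Hong and D. He, A combination of parallel machine scheduling and the covering problem. *Pac. J. Optim.* **10** (2014) 577–591.
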